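# The critical drift rate of the uncertain control gain in disturbance rejection control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how much uncertainty in a positive control gain can be tolerated by any causal controller when the output measurement is noisy. The plant is a disturbed chain of $n\ge2$ integrators that starts on a known desired trajectory. Let $\varepsilon$ be the required bound on the state tracking error, and let $N$, $D$ and $\rho$ bound the noise, the disturbance and the relative drift rate of the gain. Put $\tau=(2N/\varepsilon)^{1/(n-1)}$ and $R=\varepsilon/(D\tau)$. In the limit $\varepsilon\to0$, $R\to\infty$ with $D$ and $\rho\tau$ fixed, the value $\rho\tau=1$ is shown to be critical. Below it, the maximum tolerable ratio between the largest and smallest gain is exponential in $R$. Above it, this ratio is at most $(1+o(1))R$, and linear active disturbance rejection control (ADRC) is optimal up to a constant factor. The exact exponent is found for $\rho\tau<1/4$, and the exact leading constant is found for arbitrarily fast drift.

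## I. Introduction

Disturbance rejection methods are designed to work with almost no model. ADRC [1], disturbance observer based control [2] and extended high gain observer based control [3] collect the unknown dynamics in one signal, estimate it and cancel it. They still need information about the control gain, because an error in the gain feeds the input back into the signal being estimated.

Sufficient conditions on this error are given in [3], [4], and an almost necessary and sufficient condition for disturbance observers is given in [5]. Following a question in [2], Chen, Huang and Zhao [6] ask for the maximum range of the uncertain gain. Their answer is a Hurwitz test for linear ADRC, with a constant gain and an exact measurement.

Such a test describes one controller rather than a limit of feedback. Indeed, every compact interval of positive gains passes it after retuning. With a noisy sensor, retuning has a price. One may then try to estimate the gain, which is expected to work if the gain drifts slowly enough. This leads to the following question.

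*With a noisy sensor, what range of the control gain can any controller tolerate, and how fast may the gain drift before estimating it stops being useful?*

Critical values for the class of all feedback laws go back to Guo and co-workers, who treat discrete-time nonparametric systems [7] and jump parameters [8]. A trade-off between parameter drift and identification accuracy is studied in [9]. Minimax adaptive control with noisy measurements is considered in [10]. Recent sharp results concern a scalar plant with an unknown pole [11] and stochastic problems with an unknown gain [12]. For integrator chains, the accuracy of sliding mode control under noise is known in order for fixed gain bounds [13], and optimal differentiation errors are given in [14]. To the best of our knowledge, none of these works determines the tolerable gain range or a critical drift rate.

The paper answers the question in the high-accuracy limit described in the abstract. Its contributions are as follows.

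(i). The critical drift rate is $(\varepsilon/2N)^{1/(n-1)}$, for every order $n\ge2$ and over all causal controllers. Across this rate, the maximum gain ratio falls from exponential to linear in $R$.

(ii). The exact exponent is obtained for rates below one quarter of the critical rate, including constant gains. The exact leading constant is obtained for arbitrarily fast drift.

(iii). Above the critical rate, no controller exceeds the range of suitably tuned linear ADRC by more than a constant factor.

The upper bounds use the classical device of two plants that produce the same measurements. The lower bounds use two ideas from adaptive control: raising a gain until a response appears [15], and alternating estimation with control [16]. The new element is a probing rule whose worst-case effect matches the indistinguishability bound.

Section II formulates the problem. Section III states the results, Section IV gives an example, and Section V concludes. The proofs are in the Appendix.

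## II. Problem Formulation

Consider the system
$$\dot x_i=x_{i+1}\ (i<n),\qquad \dot x_n=b(t)u+g(X,t),\tag{1}$$
where $X=[x_1\cdots x_n]^T$, $n\ge2$, and $x_1+\nu$ is measured. The desired trajectory $X^*=[x_1^*\cdots x_1^{*(n-1)}]^T$ is known and satisfies $X^*(0)=X(0)$. Put $E=X-X^*$, $e=x_1-x_1^*$ and $d=g-x_1^{*(n)}$. Then
$$e^{(n)}=b(t)u+d(t),\qquad y=e+\nu,\qquad E(0)=0.\tag{2}$$

**Assumption 1.** The unknown functions $b,d,\nu$ are measurable, and
$$|d|\le D,\quad|\nu|\le N,\quad1\le b\le\kappa,\quad|\ln b(t)-\ln b(s)|\le\rho|t-s|.$$
Here $D,N>0$. The value $\rho=\infty$ means that there is no rate condition.

The lower bound $1$ is a choice of input unit, so $\kappa$ is the ratio of the extreme gains. A *controller* is any nonanticipative map from $y$ to a locally integrable input $u$. It may be nonlinear, time-varying or infinite-dimensional, and it may use all the bounds above.

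**Definition 1.** A controller *tolerates* $\kappa$ if, for every $(b,d,\nu)$ satisfying Assumption 1, the closed loop has a unique solution on every interval $[0,T]$ and
$$\sup_{t\ge0}\|X(t)-X^*(t)\|\le\varepsilon.\tag{3}$$
The supremum of the ratios tolerated by some controller is denoted by $\kappa^*$.

**Remark 1.** Criterion (3), with the Euclidean norm, is the performance criterion of [6]. Let $\varepsilon<1$ and suppose that $|g-x_1^{*(n)}|\le D$ within distance one of $X^*$. Until it leaves this tube, a solution of (1) is an admissible solution of (2). Hence a tolerating controller also enforces (3) for (1). The smoothness and growth assumption on $g$ in [6] provides such a $D$.

The results involve three quantities:
$$\tau=\Big(\frac{2N}{\varepsilon}\Big)^{1/(n-1)},\qquad R=\frac{\varepsilon}{D\tau},\qquad\theta=\rho\tau.$$
Here $\tau$ is the time scale on which an error $\varepsilon$ in $x_n$ emerges from the noise. The number $R$ counts how many such periods the disturbance needs to create this error. All limits below are taken as
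$$\varepsilon\to0,\quad R\to\infty,\quad\text{with }n,\ D,\ \theta\text{ fixed}.\tag{4}$$
The condition $R\to\infty$ means $N=o(\varepsilon^n)$.

For comparison, linear ADRC in error form is
$$\begin{aligned}
\dot{\hat E}&=A\hat E+B(\hat f+\bar bu)+L(y-\hat e_1),\\
\dot{\hat f}&=l_{n+1}(y-\hat e_1),\qquad u=-(\hat f+K^T\hat E)/\bar b,
\end{aligned}\tag{5}$$
with zero initial state. Here $(A,B)$ is the integrator chain, $A-BK^T$ is Hurwitz, $L=[l_1\cdots l_n]^T$, and $l_i=\binom{n+1}{i}\omega_o^i$.

## III. Theoretical results

### A. The critical drift rate

Define
$$c_n=\int_0^1(1+x)^{1/(n-1)}dx=\frac{n-1}{n}\big(2^{n/(n-1)}-1\big).$$
For $1<\theta<\infty$, let $k_n(\theta)$ be the unique root in $(0,\theta)$ of
$$k\sum_{j=0}^n\frac{(1/k-1/\theta)^j}{j!\,\theta^{n-j}}=1,\tag{6}$$
and put $k_n(\infty)=(n!)^{-1/(n-1)}$. The Appendix shows that $k_n(\infty)\le k_n(\theta)\le1$ and that $k_n(\theta)\to1$ as $\theta\downarrow1$.

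**Theorem 1.** Consider (2) under Assumption 1 in the limit (4), with $\theta\in[0,\infty]$ and $\theta\ne1$. The following statements are equivalent:

(S1). $\theta<1$, that is, $2N\rho^{n-1}<\varepsilon$.

(S2). $\limsup\kappa^*/R>1$.

(S3). $\liminf R^{-1}\ln\kappa^*>0$.

More precisely, if $\theta<1$, then
$$\frac{(1-\theta)^2}{128}\le\liminf\frac{\ln\kappa^*}{R}\le\limsup\frac{\ln\kappa^*}{R}\le c_n-\theta.\tag{7}$$
If $\theta>1$, then
$$k_n(\theta)\le\liminf\frac{\kappa^*}{R}\le\limsup\frac{\kappa^*}{R}\le1.\tag{8}$$

The proof is given in the Appendix.

**Remark 2.** The threshold has a simple interpretation. A response growing like $\exp(\lambda t)$ can hide in the noise until its size is $2N$. Its $(n-1)$th derivative is then $2N\lambda^{n-1}$, so safety at zero error requires $\lambda\le1/\tau$. The drift of the gain uses $\rho$ of this growth rate. Only the remainder $1/\tau-\rho$ is available for raising the input in search of the gain.

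### B. Exact ranges

**Theorem 2.** Consider (2) under Assumption 1 in the limit (4).

(a) If $0\le\theta<1/4$, then $\lim R^{-1}\ln\kappa^*=c_n-\theta$.

(b) If $\theta=\infty$, then $\lim\kappa^*/R=(n!)^{-1/(n-1)}$.

The proof is given in the Appendix. Table I lists the constants.

**Table I.** Leading constants of the maximum gain ratio.

| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\lim R^{-1}\ln\kappa^*$, constant gain | 1.500 | 1.219 | 1.140 | 1.103 |
| $\lim\kappa^*/R$, arbitrary drift | 0.500 | 0.408 | 0.347 | 0.302 |

**Remark 3.** The upper bounds in Theorem 2 hold even if the disturbance is known to equal the constant $D$. The lower bounds in both theorems are attained by controllers that use only samples of $y$ and satisfy $|u|\le5RD$.

### C. Comparison with linear ADRC

**Proposition 1.** There are positive $C_1,C_2,C_3$, depending only on $n$ and $K$, with the following property. For fixed $D$, all sufficiently small $\varepsilon$ and all sufficiently large $R$, the controller (5) with $\omega_o=C_1/\tau$ and $\bar b=C_2\kappa$ tolerates $\kappa=C_3R$ with $\rho=\infty$.

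The proof is given in the Appendix. By (8), linear ADRC is therefore optimal up to a constant factor whenever $\theta>1$.

## IV. Example

For a second-order plant, $R=\varepsilon^2/(2DN)$ and the critical rate is $\varepsilon/(2N)$. Theorem 2 gives
$$\ln\kappa^*\sim\frac{3\varepsilon^2}{4DN}\quad(\rho=0),\qquad\kappa^*\sim\frac{\varepsilon^2}{4DN}\quad(\rho=\infty).$$
Equation (6) gives $k_2(\theta)=\theta^2-\theta\sqrt{\theta^2-1}$.

For $\varepsilon=0.1$, $D=1$ and $N=10^{-4}$, one has $R=50$ and a critical rate of $500$ per unit time. The leading terms are $\ln\kappa^*\approx75$ for a constant gain and $\kappa^*\approx25$ for arbitrary drift. These figures only evaluate the asymptotic formulas. They are neither simulation results nor guarantees at $R=50$.

## V. Conclusion

In the limit (4), the maximum range of the uncertain control gain is governed by $R$ and $\theta$. Feedback can handle an exponentially large range when $\theta<1$, and only a linear range when $\theta>1$. The case $\theta=1$ is not decided here. For $1/4\le\theta<1$ and $1<\theta<\infty$, the leading constants are bounded by (7) and (8) but are not identified.

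## VI. Appendix

### A. Normalization

Put $m=n-1$ and $\mu=1/R$. Measure time in units of $\tau$, the signals $e,y,\nu$ in units of $2N$, and $u,d$ in units of $\varepsilon/\tau$. Then (2) keeps its form, with $|\nu|\le1/2$, $|d|\le\mu$ and drift rate $\theta$.

Write $v=e^{(m)}$. Criterion (3) becomes $\sum_{j=0}^m\tau^{2(m-j)}|e^{(j)}|^2\le1$. It implies
$$|v|\le1,\qquad e^{(m-1)}\text{ is bounded}.\tag{9}$$
Since $\tau/\mu=\varepsilon/D\to0$, criterion (3) follows in the limit (4) from
$$|v|\le1-c,\qquad|e^{(j)}|\le C\mu^{j-m}\quad(j<m).\tag{10}$$
Throughout, $c$ and $C$ denote positive constants independent of $\mu$, $\varepsilon$ and $\kappa$. The normalization is used everywhere except in the proof of Proposition 1.

### B. The controller

The controller works in *rounds*. Let $\eta$ be the reciprocal of a large integer, and let the sampling period be $h=\eta/5$. A pause length $P$ and then an observation length $\ell$ will be chosen depending on $\eta$, with $P$ and $\ell/m$ multiples of $h$. Put $T_1=(2+1/\eta)\ell$. Finally, $\mu$ is taken so small that $\mu T_1^n\le1$ and $\mu T_1\le\eta$.

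**Observation.** A round starting at $t_r$ holds $u=0$ until $t_a=t_r+\ell$. Let $\pi$ be the polynomial of degree at most $m$ that interpolates $y$ at $t_r+i\ell/m$, $0\le i\le m$. Put $\hat v=\pi^{(m)}$.

Let $e_0$ be the motion from $t_r$ with $u=0$ and the actual disturbance. On $[t_r,t_r+T_1]$, it differs from its Taylor polynomial of degree $m$ by a remainder whose $j$th derivative is at most $T_1^{-j}$. Rescaling time by $\ell$ in the interpolation formula gives
$$|(e_0-\pi)^{(j)}|\le\Gamma\ell^{-j},\qquad0\le j\le m,\tag{11}$$
on this interval, where $\Gamma$ depends only on $n$ and $\eta$.

At $t_a$, a direction $\sigma\in\{-1,0,1\}$ is selected. If $\sigma=0$, the round ends and is called *idle*.

**Action.** If $\sigma\neq0$, put
$$r(t)=\sigma(y(t)-\pi(t))+\Gamma(t-t_r)/\ell,\qquad G=\Gamma(3+1/\eta).$$
Pulses $u=\sigma a(t)$ alternate with pauses $u=0$ of length $P$, as follows.

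1. At the start of a pulse, let $M$ be the largest sample of $r$ from $t_a$ up to that instant.
2. Stop the pulse at the first sampling instant at which $r\ge M+\eta$ or $t=t_a+\ell/\eta$.
3. At the end of the following pause, end the round as a *hit* if $r>G+2$. Otherwise, end it as a *miss* if $t\ge t_a+\ell/\eta$. Otherwise, start another pulse.

**Amplitude.** One of two laws is used.

(A1), for $\theta<1$. Each round has a parameter $\Lambda\in[1/4,2]$ with $\lambda=\Lambda-\theta>0$. Initially $a=\eta/\kappa$. The quantity $\ln a$ rises at rate $\lambda$ during pulses and falls at rate $\theta$ at all other times. At the end of each pulse, $a$ is multiplied by $\eta/5$. It is never reduced below $\eta/\kappa$.

(A2), for $\theta>1$. Fix $0<k<k_n(\theta)$. Each pulse starts with $a=\eta/\kappa$, and $\ln a$ rises at rate $\eta$ until $a$ reaches $k/\kappa$, where it stays.

The *impulse* of a round is $I(t)=\int_{t_r}^tb|u|$.

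**Lemma 1.** Under (A1), fix $\delta>0$, assume $\Lambda^m+\delta\le2$, and take $H\ge\Lambda^m+\delta$. Under (A2), take a suitable $H<1$ depending only on $n,k,\theta$. For every sufficiently small $\eta$, there are $P$, $\ell$ and $c_0>0$ such that, for small $\mu$, each round lasts at most $T_1$ and has the following properties.

(a) Throughout the round, $|v-\hat v-\sigma I|\le\eta$ and $0\le I\le H$.

(b) A miss has $I\le\eta$. A hit ends with $I\ge c_0$.

(c) Under (A1), $\eta/\kappa\le a\le\eta/b$ outside pulses. A miss of duration $T$ raises $\ln a$ by at least $(\lambda-5\eta)T$. A hit lowers $\ln a$ by at most $C$ and ends with $\ln(ab)\ge-C$.

(d) Under (A2), a miss of duration $T$ ends with $I\ge(1-3\eta)Tk/\kappa$.

**Proof.** Take $\ell\ge P$, so that a round lasts at most $T_1$, and take $\Gamma\ell^{-m}\le\eta$. Then (11) gives the first inequality in (a).

For a non-idle round, put $p=\sigma(e-e_0)$. Then $p^{(n)}=b|u|\ge0$ and $p^{(m)}=I$. By (11),
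$$r=r_0+p+\sigma\nu,\qquad r_0\text{ nondecreasing},\quad|r_0|\le G.\tag{12}$$

*Step 1: the pauses.* If no hit is declared after a pause, then $p\le2G+3$. Also $p\ge IP^m/m!$ at that time. Choose $P$ so that $m!(2G+3)/P^m\le\eta$. Then $I\le\eta$ at the start of every pulse and at the end of every miss.

At a hit, $p\ge1$. Since $p\le IT_1^m/m!$, (b) holds with $c_0=m!/T_1^m$.

At the start of a pulse, $M\in[-G-1,3G+4]$. Each pulse except possibly the last raises $M$ by at least $\eta$. A round therefore has at most $n_p=1+(4G+5)/\eta$ pulses, independently of $\ell$.

*Step 2: one pulse.* Let a pulse start at $t_1$. Let $p_1$ be the response to this pulse alone, and put $I_1=p_1^{(m)}$. At a sampling instant where the pulse continues, $r<M+\eta$. By (12), $p(t)-p(t_1)\le1+\eta$. The response to earlier pulses is nondecreasing, so
$$p_1(t)\le1+\eta.\tag{13}$$

Suppose that $\dot I_1\le F(I_1)$ for a positive nondecreasing function $F$. The time needed for $I_1$ to rise from $\xi$ to $x$ is at least $\int_\xi^xd\xi'/F(\xi')$. Substituting this in $p_1(t)=\int_{t_1}^t(t-s)^m\,dI_1(s)/m!$ gives
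$$p_1\ge J_F(I_1),\qquad J_F(x)=\frac1{m!}\int_0^x\Big(\int_\xi^x\frac{d\xi'}{F(\xi')}\Big)^md\xi.\tag{14}$$
The function $J_F$ is increasing. If $J_F(H')>1+\eta$, then (13) gives $I_1<H'$ whenever the pulse continues. If also $F\le5$ on $[0,2]$ and $H'+\eta\le2$, the last sampling period adds at most $5h=\eta$. Together with Step 1, this gives
$$I\le H'+2\eta.\tag{15}$$

*Step 3: law (A1).* Suppose that $ab\le\eta$ at the start of the pulse. Since $\ln(ab)$ grows at rate at most $\Lambda$, we may take $F(\xi)=\eta+\Lambda\xi$. As $\eta\downarrow0$,
$$J_F(x)\uparrow\frac1{m!}\int_0^x\Big(\frac{\ln(x/\xi)}{\Lambda}\Big)^md\xi=\frac{x}{\Lambda^m}.$$
At $x=H'=\Lambda^m+\delta/2$, the limit is at least $1+\delta/4$. The convergence is uniform in $\Lambda$ by Dini's theorem. Thus (15) gives $I\le\Lambda^m+\delta$ for small $\eta$.

Throughout the pulse, $ab\le\eta+\Lambda I_1\le5$. The reduction at its end restores $ab\le\eta$, and this bound persists until the next pulse. It holds initially, so induction proves it outside all pulses.

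Choose $\ell\ge n_p\max\{P,\ln(5/\eta)\}$. A miss has duration $T\ge\ell/\eta$ and spends at most $2\ell$ outside pulses. It therefore raises $\ln a$ by at least $\lambda T-2\Lambda\ell-\ell\ge(\lambda-5\eta)T$.

In a hit, $ab\ge c_0/T_1$ at some instant. Within one round, both $\ln a$ and $\ln b$ can fall by at most a constant. This proves (c).

*Step 4: law (A2).* Here we may take $F(\xi)=\min\{k,\eta+(\theta+\eta)\xi\}$, or $F=k$ if $\theta=\infty$. As $\eta\downarrow0$, $F$ decreases to $F_0(\xi)=\min\{k,\theta\xi\}$.

For $0<k\le\theta<\infty$, put $x_0=1/k-1/\theta$. Using the inner integral in (14) as the integration variable gives
$$J_{F_0}(1)=k\int_0^\infty\frac{x^m}{m!}\min\{1,e^{-\theta(x-x_0)}\}\,dx,$$
which is the left side of (6). For $\theta=\infty$, $J_{F_0}(1)=1/(n!\,k^m)$.

By (14), this quantity is strictly decreasing in $k\in(0,\theta]$ and nonincreasing in $\theta$. It tends to infinity as $k\to0$ and equals $\theta^{-m}$ at $k=\theta$. Hence $k_n(\theta)$ is well defined and is at least $k_n(\infty)$. At $\theta=1$, the quantity equals $1$ for $k=1$ and exceeds $1$ for $k<1$. Hence $k_n(\theta)\le1$, and $k_n(\theta)\to1$ as $\theta\downarrow1$.

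Since $k<k_n(\theta)$, there is $H'<1$ with $J_{F_0}(H')>1$. For small $\eta$, (15) gives (a) with $H=(1+H')/2$.

Choose $\ell\ge n_p\max\{P,\eta^{-1}\ln(k/\eta)\}$. In a miss, $|u|=k/\kappa$ except for a time at most $3\ell$. Since $b\ge1$, (d) follows. $\square$

**Steering.** Let $0<\alpha\le1/2$ and $0<\beta\le\min\{\alpha,1-\alpha-H\}$. Put $\chi=\chi_0\mu$ and $S=(d/dt+\chi)^{m-1}e$. Let $\hat S$ be the same expression in $\pi$, evaluated at $t_a$. With the convention $\operatorname{sgn}0=1$, define the *command* $\sigma_0=-\operatorname{sgn}\hat S$ and choose
$$\sigma=\begin{cases}\sigma_0,&\sigma_0\hat v<\alpha,\\-\sigma_0,&\sigma_0\hat v\ge1-\alpha,\\0,&\text{otherwise}.\end{cases}\tag{16}$$

**Lemma 2.** Let $\eta\le\beta/8$. Suppose that (16) is used from a time $t_s\le C/\mu$ onward, and that $|v|\le1-\beta$ on $[0,t_s]$. Suppose also that, for a fixed $\gamma>0$, every string of consecutive non-idle rounds after $t_s$, of total duration $T$, satisfies
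$$\text{total impulse}\ge(1+\gamma)\mu T-\beta/2.\tag{17}$$
Then (10) holds for a suitable $\chi_0>0$ and all small $\mu$.

**Proof.** *The bound on $v$.* A round with $\sigma\ne-1$ is either idle with $\hat v\le1-\alpha$, or has $\sigma=1$ and $\hat v\le\alpha$. In both cases $v\le1-\beta+\eta$ throughout the round.

During a string of rounds with $\sigma=-1$, (17) shows that $v$ exceeds its initial value by at most $\beta/2$ at the ends of rounds. Inside a round it can rise by at most $\eta$ more. Thus $v\le1-\beta/4$, and by symmetry $|v|\le1-\beta/4$.

*The sign of $v$.* Consider consecutive rounds with command $\sigma_0=1$. A round with $\sigma\ne1$ has $v\ge\beta-\eta$ throughout. In any following string with $\sigma=1$, (17) gives $v\ge\beta/4$. By (17) and $|v|\le1$, a string with $\sigma=1$ lasts at most $T_2=3/(\gamma\mu)$. The other command is symmetric. Hence, after a command has been constant for time $T_2$,
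$$\sigma_0v\ge\beta/4\tag{18}$$
for as long as it remains constant.

*The lower derivatives.* The filters $1/(s+\chi)$ and $s/(s+\chi)$ have $L^\infty$ gains at most $1/\chi$ and $2$. Since the initial state is zero,
$$|e^{(j)}(t)|\le2^j\chi^{j-m+1}\sup_{[0,t]}|S|\quad(j<m),\qquad|\dot S-v|\le C\chi\sup_{[0,t]}|S|.\tag{19}$$
By (11), $|\hat S-S(t_a)|\le C$ when $\chi\le1$.

Suppose provisionally that $|\dot S-v|\le\beta/4$, so that $|\dot S|\le1$. On an interval after $t_s$ where $S>C$, every complete round has command $-1$. By (18), $S$ is nonincreasing there, apart from a time at most $T_2+2T_1$. The same argument applies to $-S$. Thus
$$|S|\le C+t_s+T_2+2T_1\le C_*/\mu,$$
where $C_*$ is independent of $\chi_0$.

Choose $\chi_0$ so small that (19) gives $|\dot S-v|\le\beta/4$ whenever $\sup|S|\le2C_*/\mu$. By continuity, the provisional bound holds for all time. Then (19) gives (10). $\square$

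### C. A bound for every controller

**Lemma 3.** Suppose that a controller tolerates $\kappa>1$. Fix a finite $\vartheta\in[0,\theta]$ and $\delta\in(0,1/4)$. Let $b\equiv1$. Let $d$, with $|d|\le\mu$, be constant or be generated by a hysteresis relay driven by $v$. Define
$$\dot z+\vartheta z=u,\qquad z(0)=0.$$
There is an admissible noise with the following property. If $\Lambda(t)\ge\vartheta$ is positive, nondecreasing and continuously differentiable, and $1+|v|\le(1-\delta)\Lambda^m$ on $[0,T]$, then
$$|z(t)|\le\frac{\Lambda(t)^m}{\kappa-1}\exp\int_0^t(\Lambda-\vartheta),\qquad t\le T.\tag{20}$$

**Proof.** Let $w^{(n)}=e^{\vartheta t}u$ with zero initial state, so that $w^{(m)}=e^{\vartheta t}z$. Put
$$Z(t)=\max\Big\{\max_{s\le t}|w(s)|,\ \frac{e^{\vartheta t}}{\kappa-1}\Big\}.$$
Start with $\nu=1/2-\delta$. Switch to $-(1/2-\delta)$ when $w/Z$ falls to $-\delta$, and switch back when $w/Z$ rises to $\delta$.

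These relays define ordinary admissible functions of time. Indeed, hold their present values, solve the closed loop, and change a value just after its next switching instant. Uniqueness preserves the earlier part of the solution.

Suppose that the switching instants accumulated at a finite time. Extending the signals by zero would give an admissible problem, whose solution has $v$ and $w/Z$ continuous at that time. This is incompatible with infinitely many passages between distinct thresholds.

Now fix $t$ and put $q=(1-\delta)/Z(t)$. On $[0,t]$, consider
$$\tilde b(s)=1+qe^{\vartheta s},\qquad\tilde e=e+qw,\qquad\tilde\nu=\nu-qw,$$
with the same $d$ and $u$. The gain $\tilde b$ lies in $[1,\kappa]$ and has relative rate at most $\vartheta$. Whenever $\nu=1/2-\delta$, we have $qw\in[-\delta,1-\delta]$, so $|\tilde\nu|\le1/2$. The other case is symmetric.

The measurement is unchanged. Extend the new data admissibly beyond $t$. By causality and uniqueness, $\tilde e$ is their closed-loop solution on $[0,t]$. Thus $|v(t)+qw^{(m)}(t)|\le1$, which gives
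$$|w^{(m)}|\le\frac{1+|v|}{1-\delta}Z\le\Lambda^mZ\quad\text{on }[0,T].\tag{21}$$

Let $\phi=M_0\exp\int_0^t\Lambda$ with $M_0>1/(\kappa-1)$, and put $\phi_j=\Lambda^j\phi$. Since $\Lambda$ is nondecreasing, $\dot\phi_j\ge\phi_{j+1}$. As long as $Z\le\phi$, repeated integration of (21) gives $|w|\le\phi-M_0$. Also $e^{\vartheta t}/(\kappa-1)<\phi$. Hence $Z$ cannot reach $\phi$. Letting $M_0\downarrow1/(\kappa-1)$ and using (21) proves (20). $\square$

### D. Proofs of the main results

**Proof of Theorem 1.** The equivalences follow from (7) and (8).

*Lower bound in (7).* Use (A1) and (16) from time zero, with
$$\Lambda=\frac{1+\theta}2,\quad\delta=\frac{1-\theta}4,\quad H=\Lambda+\delta,\quad\alpha=\beta=\frac{1-\theta}8.$$
Then $\lambda=(1-\theta)/2$. Take $5\eta\le\lambda/2$.

Consider a string of non-idle rounds of duration $T$ that contains $j$ hits. Between rounds, $\ln a$ stays in an interval of length $\ln\kappa$. Lemma 1(c) therefore gives
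$$\ln\kappa\ge\frac\lambda2(T-jT_1)-Cj.$$
For small $\mu$, it follows that $2\mu T\le4\mu\ln\kappa/\lambda+c_0j$. The total impulse is at least $c_0j$. Thus (17) holds with $\gamma=1$ whenever
$$\mu\ln\kappa\le\lambda\beta/8=(1-\theta)^2/128.$$
Lemma 2 gives the bound.

*Lower bound in (8).* Fix $k<k_n(\theta)$ and $\gamma>0$, and put $\kappa=k/((1+2\gamma)\mu)$. Use (A2) and (16) from time zero, with $\alpha=\beta=(1-H)/2$.

For small $\eta$, Lemma 1(d) shows that a miss of duration $T$ has impulse at least $(1+\gamma)\mu T$. For small $\mu$, the same holds for a hit, because its impulse is at least $c_0$. Lemma 2 applies. Let $k\uparrow k_n(\theta)$ and $\gamma\downarrow0$.

*Upper bound in (7).* Suppose that $\kappa>1$ is tolerated. Apply Lemma 3 with $\vartheta=\theta$ and $d\equiv\mu$. Then
$$v=\mu t+z+\theta\int_0^tz.$$
Let $T$ be the first time at which $|z|=\delta\mu$. Before $T$, we have $|v-\mu t|\le\delta\mu(1+t)$. Since $|v|\le1$, the time $T$ is finite and
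$$\mu T\le\frac{1+\delta\mu}{1-\delta}.$$
On $[0,T]$, the hypothesis of Lemma 3 holds with
$$\Lambda(t)=\Big[\frac{1+\delta}{1-\delta}(1+\mu t)\Big]^{1/m}.$$
Evaluating (20) at $T$ gives
$$\ln(\kappa-1)\le\int_0^T(\Lambda-\theta)\,dt+\ln\frac{\Lambda(T)^m}{\delta\mu}.$$
The integrand is positive. Multiply by $\mu$, let $\mu\to0$, and then let $\delta\to0$. The resulting bound is $c_n-\theta$.

*Upper bound in (8).* Fix a finite $\vartheta\in(1,\theta]$. Choose $\delta\in(0,1/4)$ with $1+4\delta\le(1-\delta)\vartheta^m$, and let $\mu<\delta/2$. Suppose that some $\kappa\ge1+\vartheta^{n+1}/\mu$ is tolerated.

Start with $d=\mu$. Switch to $-\mu$ when $v$ rises to $3\delta$, and switch back when $v$ falls to $2\delta$. As long as $|v|\le4\delta$, Lemma 3 with $\Lambda\equiv\vartheta$ gives $|z|\le\mu/\vartheta^2$.

The variable $\xi=v-z$ satisfies $\dot\xi=\vartheta z+d$. Thus $\dot\xi$ has the sign of $d$ and magnitude at least $\mu(1-1/\vartheta)$. In particular, $\xi$ increases below $2\delta-\mu$ and decreases above $3\delta+\mu$. It follows that
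$$0\le\xi\le3\delta+\mu,\qquad|v|\le3\delta+2\mu<4\delta.$$
By continuity, these bounds hold for all time.

After a finite time, $\xi\ge2\delta-\mu$ permanently, and hence $v>\delta$. Then $e^{(m-1)}$ is unbounded, contradicting (9). Therefore $\kappa^*\le1+\vartheta^{n+1}R$ for large $R$. Let $\vartheta\downarrow1$. $\square$

**Proof of Theorem 2.**

*(a)* By (7), it suffices to tolerate $\kappa=\exp(\Theta/\mu)$ for every fixed $0<\Theta<c_n-\theta$. Take $\delta>0$ small and $\eta\le\delta/8$. Use (A1) throughout.

Until the first hit, choose
$$\sigma=-\operatorname{sgn}\hat v,\qquad\Lambda=(1+|\hat v|-4\delta)^{1/m}.$$
If such a round starts with $|v|<1-2\delta$, Lemma 1(a) gives $\sigma v\le1-2\delta$ throughout. In the opposite direction, $v$ moves by at most $\eta$. Thus $|v|\le1-\delta$ during the round.

We claim that every round up to the first hit starts with $|v|<1-2\delta$. Define the increasing function
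$$\Psi(x)=\int_0^x\big[(1+\xi-5\delta)^{1/m}-\theta-5\eta\big]\,d\xi.$$
For small $\delta$, we have $\Psi(1-2\delta)-\Psi(2\delta)>\Theta$.

Suppose that the claim first fails after a sequence of misses, say with $v\ge1-2\delta$. The last miss starting with $v\le\delta$ ends with $v\le2\delta$. Each later miss has $\sigma=-1$. If its duration is $T$, it raises $v$ by at most $\mu T$, and $v\le\hat v+\delta$ throughout. By Lemma 1(c), its increment of $\mu\ln a$ is at least its increment of $\Psi(v)$. Summing over these misses gives
$$\Theta=\mu\ln\kappa\ge\Psi(1-2\delta)-\Psi(2\delta),$$
a contradiction. This proves the claim.

Each miss raises $\ln a$ at a rate bounded below, so the first hit ends at a time $t_s\le C/\mu$. From $t_s$ onward, use (16) with
$$\Lambda=\theta+\tfrac14,\qquad H=\Lambda+\delta,\qquad\alpha=\tfrac12,\qquad\beta=\delta.$$
These values are admissible if $2\delta\le1/4-\theta$, and no round is idle.

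After a hit, $\ln(ab)\ge-C$. A miss of duration $T$ raises $\ln(ab)$ by at least $(1/4-\theta-5\eta)T$, while $ab\le\eta$ between rounds. Hence hits recur within a time $T_3$ independent of $\mu$.

A string of duration $T$ therefore has impulse at least $c_0\max\{T/T_3-1,0\}$. For small $\mu$, this is at least $2\mu(T-T_3)\ge2\mu T-\beta/2$. Lemma 2 completes the proof of (a).

*(b)* The lower bound is contained in (8). For the upper bound, suppose that $\kappa>1$ is tolerated. Take $b\equiv1$, $d\equiv\mu$ and $\nu\equiv-1/2$, and fix $\delta\in(0,1)$.

By (9), there are arbitrarily large $T$ with $v(T)\le\delta$. Let $t$ minimize $v(s)-\delta\mu s$ on $[0,T]$. Then $v(t)\le\delta$ and $t\ge T-2/(\delta\mu)$. With $u^-=\max\{-u,0\}$, minimality gives
$$\int_{t-x}^tu^-\ge(1-\delta)\mu x,\qquad0\le x\le t.\tag{22}$$

Put $k=(\kappa-1)(1-\delta)\mu$ and $H=1+2\delta$. For large $T$, there is $t_1\ge0$ with $(\kappa-1)\int_{t_1}^tu^-=H$. Change the gain to $\kappa$ on the part of $[t_1,t]$ where $u<0$, keeping the same input. This changes $e$ to $e-p$, where $p$ is nonnegative and nondecreasing and $p^{(m)}(t)=H$.

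By (22), $p^{(m)}(t-x)\le\max\{H-kx,0\}$. Hence
$$p(t)\le\int_0^{H/k}\frac{x^{m-1}}{(m-1)!}(H-kx)\,dx=\frac{H^n}{n!\,k^m}.$$
If this is at most one, the noise $-1/2+p$ is admissible and leaves the measurement unchanged on $[0,t]$. The new closed loop then has $e^{(m)}(t)=v(t)-H\le-1-\delta$, contradicting (9). Thus $k^m<H^n/n!$. Letting $\mu\to0$ and $\delta\to0$ proves (b). $\square$

**Proof of Proposition 1.** Return to the original units, and let $\Delta(s)=\det(sI-A+BK^T)$. Eliminating the observer state from (5) gives
$$\bar bu=-\frac{U(s)}{sV(s)}\,y,$$
where
$$U=l_{n+1}\Delta+sK^T\operatorname{adj}(sI-A+BK^T)L,\qquad V=\Delta+[1\ 0\cdots0]\operatorname{adj}(sI-A+BK^T)L.$$
The $i$th entry in the first row of the adjugate is monic of degree $n-i$. Thus, as $\omega_o\to\infty$,
$$\frac{U(s)}{\omega_o^{n+1}}\to\Delta(s),\qquad\frac{V(\omega_os)}{\omega_o^n}\to\frac{(s+1)^{n+1}-1}{s}.$$
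Both limits are Hurwitz polynomials.

Let $\Delta_o=s^n+\sum_{j<n}q_js^j$ be the monic multiple of $U$, and put $F=V(0)/V$. Then
$$u=-k_0F\Delta_os^{-1}y,\qquad k_0\sim\frac{\omega_o}{(n+1)\bar b}.$$
The $L^\infty$ gains of $s^jF$, $j\le n$, and of $(F-1)/s$ are at most $C\omega_o^j$ and $C/\omega_o$. In this proof, $C$ depends only on $n$ and $K$.

Define
$$S=e^{(m)}+\sum_{j=1}^mq_je^{(j-1)}+q_0\int_0^ty,$$
and use supremum norms on an arbitrary interval $[0,T]$. Since $\Delta_oe=\dot S-q_0\nu$, we have $\|E\|\le C(\|S\|+N)$. Moreover, $u=-k_0(S+\psi)$ and $\dot S=-k_0b(S+\psi)+d_1$, where
$$\|\psi\|\le\frac{C}{\omega_o}\|\dot S\|+C\omega_o^mN,\qquad\|d_1\|\le D+C(\|S\|+N).$$
Since $1\le b\le\kappa$,
$$\|S\|\le\|\psi\|+\|d_1\|/k_0,\qquad\|\dot S\|\le2\kappa\big(k_0\|\psi\|+\|d_1\|\big).$$

Choose $C_2$ so large that $2C\kappa k_0/\omega_o\le1/2$. These inequalities then give $\|S\|\le2\|d_1\|/k_0+2C\omega_o^mN$.

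With $\omega_o=C_1/\tau$ and $\kappa=C_3R$, the gain $k_0$ is of order $C_1D/(C_2C_3\varepsilon)$ and tends to infinity. The term involving $\|S\|$ in $\|d_1\|$ can therefore be absorbed, which gives
$$\|E\|\le C\big(D/k_0+\omega_o^mN\big)\le C\big(C_2C_3/C_1+C_1^m\big)\varepsilon.$$
Choosing $C_1$ and then $C_3$ small proves (3). $\square$
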